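# On Top-$k$ Selection under Arbitrary Scoring Rules from $m$-wise Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population holds complete rankings of $n$ items, and a positional rule such as plurality or Dowdall defines its top-$k$ items. We determine how much data is needed to find these items when each observation ranks only $m$ of them. For every rule and all $n,m,k$, we show that Borda counting with a suitably designed scoring vector is minimax optimal at polynomially small error probabilities, up to universal constants in the sample size and in the score separation $\Delta$. The vector must in general be non-monotone. We then evaluate the optimal sample size. If $D+1$ is the smallest subset size for which the task is possible, then the cost at subset size $m$ is $\prod_{i\le D}\frac{(m+i)(n-i)}{(m-i)(n+i)}$, up to factors polynomial in $n/\Delta$ and constant factors in $\Delta$. For three classical rules we obtain sharp thresholds and exponents. When $1\ll\log(1/\Delta)\ll n$, the plurality and Dowdall winners become identifiable at $m\approx\sqrt{2n\log(1/\Delta)}$. Well above this point they cost $\Delta^{-(2+o(1))\max(1,\,n/m-1)}$ observations per item, apart from a factor $\log n$. The winner of $h$-approval becomes identifiable at $m\approx2\sqrt{h(n-h)}$.

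## I. Introduction

Rank aggregation is often carried out on partial data, because a voter, a reviewer or a race can order only some of the items. Shah and Wainwright [1] showed that counting wins is an optimal way to select the top-$k$ items from pairwise comparisons, without any parametric model. Chen, Zhou, Tian and Shen [2] extended the analysis to rankings of $m$-sized subsets. There the natural algorithm is Borda counting, which awards $\beta_t$ points for the $t$-th position in each observed subset.

In [2], the vector $\vec\beta$ is given, and the top-$k$ items are defined to be those with the largest expected counts. The target therefore moves when $m$ or $\vec\beta$ changes. Chen et al. point out that this is only one possible meaning of the true ranking, and they leave the design of $\vec\beta$ aside. In an election, however, the target is fixed first: it is the outcome of a prescribed rule on the complete rankings. The subset size and the scoring vector are means of finding that outcome. This raises three questions. How large must $m$ be? How many observations are needed? Is counting still the right algorithm?

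Earlier work describes what can be computed exactly. Bentert and Skowron [3] identified the rules whose scores can be estimated without bias from random $m$-sized subsets. Halpern, Hossain and Tucker-Foltz [4] proved that no other positional rule can be computed on all populations, even from unlimited data. In particular, plurality cannot be computed for any $m<n$, although the scores in their plurality example differ by an exponentially small amount. When a constant error is allowed, Chierichetti et al. [5] showed that subsets of size $\Theta(\sqrt n)$ are necessary and sufficient to determine the choice probabilities of a population.

We answer the three questions for every positional rule. Our contributions are as follows.

- **Optimality of counting.** One convex program, with value $\Lambda(\Delta)$, governs the error probability of every estimator, and Borda counting attains it (Theorems 1 and 2).
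- **A formula for the cost.** For every rule, the cost at all subset sizes is determined, up to polynomial factors, by the smallest subset size that makes the task possible (Theorem 3).
- **Sharp thresholds.** For plurality, Dowdall and approval, we find that smallest size and the exponent of the cost, both with their leading constants (Theorems 4 and 5).

Several of the tools come from other problems. The minimax argument behind Theorem 1 is the standard one for testing convex hypotheses [6]; see [7], [8] for the related duality between linear estimators and two-point bounds. Estimating a plurality score resembles lossy population recovery, where each coordinate of a binary string is erased independently with probability $\epsilon$. For that problem, Polyanskiy, Suresh and Wu [7] found the exponent $2\max(1,\epsilon/(1-\epsilon))$. Their exponent appears as one regime of Theorem 4, with $\epsilon=1-m/n$.

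The marginals of symmetric distributions with matching moments are studied in secret sharing [9]–[11]. Williamson [11] uses the behavior of Hahn polynomials under hypergeometric sampling for this purpose. That is the tool in our Lemma 2, and the lower bound in Theorem 3 is a Hellinger counterpart of such results. Finally, the orders of magnitude of our thresholds for plurality and approval correspond to known approximate degrees of symmetric Boolean functions [12], [13]. Those results leave the leading constants open, and here the constants enter the exponent of the sample size.

Section II introduces the problem. Section III presents the results for an arbitrary rule, and Section IV treats the three classical rules. Sections V–VIII contain the proofs. Two lemmas are proved in the appendix.

## II. Notation and Preliminaries

Throughout, $2\le m\le n$ and $1\le k<n$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

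### A. Probabilistic ranking collection

A *population* $\pi$ is an arbitrary distribution on the complete rankings of $[n]$. Data are collected as in [2]. For each $m$-sized subset $\mathcal A$ and each of $r$ rounds, a ranking is drawn from $\pi$, and its restriction to $\mathcal A$ is observed with probability $p$. All these trials are independent. The *budget*
$$L=rp\binom{n-1}{m-1}$$
is the expected number of observations containing a given item. The expected total number of observations is $nL/m$. Unlike [2], we require the subset distributions to come from one population, since the target is otherwise undefined.

Let the row vector $\mu_a$ be the distribution of the position of item $a$ under $\pi$. If $a$ has position $j$ in a complete ranking, then it has position $t$ in a uniformly random $m$-sized subset containing it with probability
$$K(j,t)=\binom{j-1}{t-1}\binom{n-j}{m-t}\Big/\binom{n-1}{m-1}.$$
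Thus the observed position of $a$, averaged over subsets, has distribution $\mu_aK$.

### B. The Borda counting algorithm

Given $\vec\beta\in\mathbb R^m$, an item earns $\beta_t$ whenever it is observed in position $t$. Let $W_a$ be the total earned by item $a$. The algorithm returns a set $\tilde{\mathcal S}_k$ of $k$ items with the largest totals. We have $\mathbb EW_a=L\tau_a$, where $\tau_a=\mu_aK\vec\beta$ is the associated score of [2]. We do not require $\vec\beta$ to be monotone or non-negative.

### C. The target scores

A *rule* is a non-constant vector $w$ with $1\ge w_1\ge\dots\ge w_n\ge0$. Examples are plurality, $w_j=\mathbb 1(j=1)$; Dowdall, $w_j=1/j$; and $h$-approval, $w_j=\mathbb 1(j\le h)$.

The *target score* of item $a$ is $\theta_a=\langle\mu_a,w\rangle$. Let $\theta_{(i)}$ be the $i$-th largest target score, and let $\mathcal S_k^*$ be the set of the $k$ best items. We consider the class
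$$\mathscr F_k(\Delta)=\{\pi:\ \theta_{(k)}-\theta_{(k+1)}\ge\Delta\}.$$
Let $w_+$ be the average of $w_1,\dots,w_k$, let $w_-$ be the average of the other entries, and put $g=w_+-w_-$. Every population satisfies $\theta_{(k)}\le w_+$ and $\theta_{(k+1)}\ge w_-$, so we always assume $0<\Delta\le g$.

**Example 1.** Take plurality with $n=6$ and $m=5$, and let $\vec\beta=(36,-9,2,-3,0)$. Then $K\vec\beta=\frac{12}5(15,0,-1,0,-1,0)$, so
$$\tau_a=\tfrac{12}5\big(16\,\theta_a-\Pr[a\text{ is in an odd position}]\big).$$
With enough data, this vector finds the plurality winner whenever $\Delta>1/16$. Section III-B shows that every non-increasing vector can fail when $\Delta<1/9$.

We use the squared Hellinger distance $H^2(P,Q)=\sum_t(\sqrt{P_t}-\sqrt{Q_t})^2$. It is jointly convex and cannot increase under a channel. The affinity $1-H^2/2$ is multiplicative over independent trials.

For distributions $\mu,\nu$ on $[n]$, define
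$$\operatorname{sep}(\mu,\nu)=\min\{\langle\mu,w\rangle,w_+\}-\max\{\langle\nu,w\rangle,w_-\}.$$
This function is concave, so $\mathcal C(\Delta)=\{(\mu,\nu):\operatorname{sep}(\mu,\nu)\ge\Delta\}$ is convex and compact. It is also non-empty. The central quantity of this work is
$$\Lambda(\Delta)=\Big(\min_{(\mu,\nu)\in\mathcal C(\Delta)}H^2(\mu K,\nu K)\Big)^{-1}\in(0,\infty].\tag{1}$$
It is non-increasing in $\Delta$, and it is obtained from a convex program in $2n$ variables. The following lemma supplies pairs in $\mathcal C(\Delta)$.

**Lemma 1.** *Let $\kappa=g/(w_1-w_n)$, so that $g\le\kappa\le1$. For any distributions $\mu',\nu'$ on $[n]$, there are distributions $\mu,\nu$ with*
$$\mu-\nu=\kappa(\mu'-\nu'),\qquad \operatorname{sep}(\mu,\nu)=\kappa\langle\mu'-\nu',w\rangle,$$
*and $H^2(\mu K,\nu K)\le H^2(\mu'K,\nu'K)$. Moreover, $\Lambda(\Delta)\ge g^2/(2\Delta^2)$.*

## III. Top-$k$ Selection under an Arbitrary Rule

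### A. Main Results

The first two theorems are a matching pair of bounds. They hold for all $n,m,k,w,r$ and $p$.

**Theorem 1.** *There is a vector $\vec\beta$, depending only on $n,m,k,w$ and $\Delta$, for which Borda counting satisfies*
$$\sup_{\pi\in\mathscr F_k(\Delta)}\mathbb P_\pi[\tilde{\mathcal S}_k\ne\mathcal S_k^*]\le k(n-k)\,e^{-L/(3\Lambda(\Delta))}.$$

**Theorem 2.** *Every estimator $\hat{\mathcal S}_k$ satisfies*
$$\sup_{\pi\in\mathscr F_k(\Delta/4)}\mathbb P_\pi[\hat{\mathcal S}_k\ne\mathcal S_k^*]\ge\tfrac14\,2^{-L/\Lambda(\Delta)}.$$
*The same bound holds for every procedure that chooses its $m$-sized subsets adaptively and observes at most $L$ independent rankings in total.*

We next evaluate $\Lambda$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, viewed as vectors of values. Let $D(\Delta)$ be the least integer $d$ such that no pair in $\mathcal C(\Delta)$ has $\mu-\nu\perp\mathcal P_d$. This number does not depend on $m$. By Lemma 2 below, $\Lambda(\Delta)$ is finite exactly when $m>D(\Delta)$. Define
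$$G_d=\prod_{i=1}^d\frac{(m+i)(n-i)}{(m-i)(n+i)}\quad(0\le d<m),\qquad G_d=\infty\quad(d\ge m).$$

**Theorem 3.** *For every rule and every $\Delta\le g/2$,*
$$\frac4n\,G_{D(2\Delta)}\ \le\ \Lambda(\Delta)\ \le\ \frac{4mn}{\Delta^2}\,G_{D(\Delta/4)}.$$

### B. Analysis of the Bounds

1. *Counting is optimal.* Suppose some estimator has error at most $\delta\le\min(1/n,1/16)$ on $\mathscr F_k(\Delta/4)$ with budget $L$. Theorem 2 gives $L/\Lambda(\Delta)\ge\log(1/\delta)/\log4$. By Theorem 1, Borda counting then has error at most $\delta$ on $\mathscr F_k(\Delta)$ with budget $13L$. In the same sense, choosing subsets adaptively saves at most a factor $13n/m$ in the total number of observations.

2. *Exact computability is the limit $\Delta\to0$.* By Lemma 1, for all small enough $\Delta$ the number $D(\Delta)$ is the degree of the polynomial interpolating $w$. The condition $m>D(\Delta)$ then says that $w=K\vec\beta$ for some $\vec\beta$. This is the class characterized in [3], [4], and it contains the targets of [2].

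3. *Feasibility and efficiency require different subset sizes.* The $i$-th factor of $G_d$ equals $1+\frac{2i(n-m)}{(m-i)(n+i)}$. Hence $G_d$ is non-decreasing, and for fixed $\delta>0$,
$$\log\frac{G_i}{G_{i-1}}\asymp i\Big(\frac1m-\frac1n\Big)\qquad\text{for }1\le i\le(1-\delta)m.\tag{2}$$
For $2D\le m\le n/2$, this gives $G_D=\exp(\Theta(D^2/m))$. Subsets of size about $D$ make the task possible, but in this range a budget polynomial in $n$ requires size at least of order $D^2/\log n$.

4. *Monotone scoring vectors do not suffice.* Take plurality with $k=1$ and $m<n$. Let a fraction $(1+\Delta)/2$ of the population rank $a$ first and $b$ second, and let the rest rank $b$ first and $a$ last. For a non-constant, non-increasing $\vec\beta$, we may normalize $\beta_1=1$ and $\beta_m=0$ when comparing associated scores. Then
$$\tau_a=\frac{1+\Delta}2,\qquad\tau_b\ge\frac{1+\Delta}2\cdot\frac{n-m}{n-1}+\frac{1-\Delta}2.$$
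So $\tau_b>\tau_a$ whenever $\Delta<(n-m)/(n+m-2)$, and the algorithm fails even with unlimited data.

### C. Proof Outline

Theorems 1 and 2 use the two sides of the program (1). Its dual variable is a scoring vector. Its primal solution gives two populations that are hard to distinguish.

Theorem 3 follows by diagonalizing $K$. Let $\varphi^N_0,\dots,\varphi^N_{N-1}$ be the discrete Chebyshev polynomials. These form an orthonormal basis of $\mathbb R^{[N]}$, with $\deg\varphi_d^N=d$ and $\varphi_d^N(1)>0$. Put
$$\gamma_d^N=\prod_{i=1}^d\frac{N-i}{N+i},\qquad T_d^N=\frac{N+d}N\gamma_d^N=\prod_{i=1}^d\frac{N-i}{N+i-1}.$$
We omit the superscript when $N=n$, and we write $\hat w_d=\langle w,\varphi_d\rangle$. Note that $G_d=\gamma_d/\gamma_d^m$ for $d<m$. The next lemma is classical, and a short proof is included for completeness.

**Lemma 2.** *Let $1\le m\le n$ and $s_d=\sqrt{n/(mG_d)}$. For $d<m$,*
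$$K\varphi^m_d=s_d\varphi_d,\qquad\varphi_dK=s_d\varphi_d^m,$$
*and $\varphi_dK=0$ for $d\ge m$. In particular, $\|\psi K\|\le s_D\|\psi\|$ whenever $\psi\perp\mathcal P_{D-1}$. Moreover,*
$$\varphi_d(1)^2=\frac{2d+1}n\gamma_d,\qquad\sum_{i\ge d}\varphi_i(1)^2=T_d.$$

## IV. Top-$k$ Selection under Plurality, Dowdall and Approval

### A. Main Results

The results of this section concern sequences of problems, and $\varepsilon\in(0,1)$ is any fixed number. For $0\le y\le1$, let
$$J(y)=(1+y)\log(1+y)+(1-y)\log(1-y)=\sum_{i\ge1}\frac{y^{2i}}{i(2i-1)}.$$

**Theorem 4.** *Let $w$ be plurality or Dowdall, and let $\ell=\log(1/\Delta)$. Assume that $\ell\to\infty$, $\log k=o(\ell)$ and $\Delta\ge2^{-n}$. Define $x\in(0,n]$ by $nJ(x/n)=2\ell$.*

1. *If $m\le(1-\varepsilon)x$, then eventually $\Lambda(\Delta)=\infty$.*
2. *If $m\ge(1+\varepsilon)x$, then*
$$\log\Lambda(\Delta)=(1+o(1))\max\{2\ell,\ mJ(x/m)-2\ell\}.$$
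3. *If $m\ge(\frac12+\varepsilon)n$ and $\ell=o(n)$, then $\Lambda(\Delta)=O(\Delta^{-2})$.*

Theorem 4 loses no factor depending on $n$, so $\Delta$ may tend to zero arbitrarily slowly. When $\ell=o(n)$, we have $x\sim\sqrt{2n\ell}$, and there are four regimes.

| Subset size | $\Lambda(\Delta)$ |
|---|---|
| $m\le(1-\varepsilon)\sqrt{2n\ell}$ | $\infty$ |
| $m\sim c\sqrt{2n\ell}$ with $c>1$ | $\exp\big((J(1/c)+o(1))\,m\big)$ |
| $\sqrt{n\ell}\ll m\le n/2$ | $\Delta^{-(2+o(1))(n/m-1)}$ |
| $m\ge n/2$ | $\Delta^{-2+o(1)}$ |

**Theorem 5.** *Let $w$ be $h$-approval with $k\le h\le n/2$. Assume that $\Delta\to0$ and $\log(1/\Delta)=o(h)$, and put $x=2\sqrt{h(n-h)}$. Then $D(\Delta)=(1+o(1))x$. Consequently:*

1. *If $m\le(1-\varepsilon)x$, then eventually $\Lambda(\Delta)=\infty$.*
2. *If $m\ge(1+\varepsilon)x$, then*
$$\log\Lambda(\Delta)=(1+o(1))\big[mJ(x/m)-nJ(x/n)\big]+O(\log(n/\Delta)).$$

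For instance, suppose each voter approves the best tenth of the items. The threshold is then $m=0.6n$, and the cost remains exponential in $n$ for every fixed ratio $m/n\in(0.6,1)$. For plurality and Dowdall, the same ratios give the rate $\Delta^{-2}$.

### B. Proof Outline of Theorem 4

The theorem combines two finite-sample bounds, which are proved in Section VII. In both, $w$ is plurality or Dowdall. For these rules, $g\ge(w_1-w_{k+1})/k\ge1/(2k)$. The first bound also gives the scoring vector in closed form.

**Proposition 1.** *Let $D<m$ satisfy $T_{D+1}\le\Delta^2/32$, and put*
$$\vec\beta=\sum_{d\le D}\frac{\hat w_d}{s_d}\varphi^m_d,\qquad V=T_{D+1}G_D+\sum_{d\le D}\frac{2d+1}n\gamma_dG_d.$$
*Then $\Lambda(\Delta)\le128V/\Delta^2$. On $\mathscr F_k(\Delta)$, Borda counting with $\vec\beta$ has error at most $k(n-k)e^{-L\Delta^2/(256V)}$.*

**Proposition 2.** *Let $D,q\ge1$ be integers with $D+2q<n$. If*
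$$\Delta\le\frac{\sqrt{T_{D+2q}}}{4k(1+n/q^2)^2},$$
*then $\Lambda(\Delta)\ge2(m/n)^2G_D$.*

*Proof of Theorem 4.* The function $J$ is convex, and $J(y)/y^2$ increases from $1$ to $2\log2$. Hence $x\asymp\sqrt{n\ell}$. Also $-\log\gamma^N_d=\sum_{i=1}^dJ'(i/N)$. Comparing this sum with an integral gives
$$\log\gamma_d^N=-NJ(d/N)+O(1)\tag{3}$$
whenever $d/N$ stays bounded away from $1$. The same estimate holds for $\log T_d^N$. Fix $\delta>0$, small in terms of $\varepsilon$.

For the lower bound, take $q=\lceil\sqrt{n/\ell}\rceil=o(x)$ and $D_-=\lfloor(1-\delta)x\rfloor-2q$. By (3) and convexity, $T_{D_-+2q}\ge e^{-2(1-\delta)\ell-O(1)}$. Since $1+n/q^2\le1+\ell$ and $\log k=o(\ell)$, Proposition 2 eventually applies. Together with Lemma 1, it gives
$$\Lambda(\Delta)\ge\max\Big\{\frac1{8k^2\Delta^2},\ 2\Big(\frac mn\Big)^2G_{D_-}\Big\}.\tag{4}$$
Under the assumption of part 1, eventually $D_-\ge m$. This proves that part.

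For the upper bound, assume $m\ge(1+\varepsilon)x$ and take $D_+=\lceil(1+\delta)x\rceil$. Eventually $D_+<m$. By (3) and convexity, also $T_{D_++1}\le\gamma_{D_+}\le\Delta^2/32$ eventually. The ratio
$$\frac{\gamma_dG_d}{\gamma_{d-1}G_{d-1}}=\frac{(n-d)^2(m+d)}{(n+d)^2(m-d)}\tag{5}$$
is at most $1$ exactly when $n^2+d^2\le2mn$. So the maximum of $\gamma_dG_d$ over $0\le d\le D_+$ is attained at an endpoint. Since $(D_++1)^2/n=O(\ell)$, Proposition 1 gives
$$\Lambda(\Delta)\le O(\ell)\max\{\Delta^{-2},G_{D_+}\}.\tag{6}$$

Put $M=mJ(x/m)$. Monotonicity of $J(y)/y^2$ gives $M\ge2\ell n/m$, and so $\log(n/m)=o(M)$. The function $yJ'(y)/J(y)$ is bounded when $y$ stays away from $1$. Therefore (3) yields
$$\log G_{D_\pm}=M-2\ell+O_\varepsilon(\delta M)+O(1).$$
Since $M\le2\max\{2\ell,M-2\ell\}$ and $\delta$ is arbitrary, (4) and (6) prove part 2.

In part 3, we have $D_+=o(n)$. For $d\le D_+$, the logarithm of (5) is $(2+o(1))d/m-(4+o(1))d/n$. This is at most $-cd/n$ for a constant $c=c(\varepsilon)>0$. Thus $\gamma_dG_d\le e^{-cd^2/(2n)}$, and $V=O(1)$ in Proposition 1. ∎

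## V. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We may assume $\Lambda=\Lambda(\Delta)<\infty$. Define
$$\Psi(\vec\beta;\mu,\nu)=\sum_t(\mu K)_t(1-e^{-\beta_t})+\sum_t(\nu K)_t(1-e^{\beta_t}).$$
Let $\pi\in\mathscr F_k(\Delta)$, $a\in\mathcal S_k^*$ and $b\notin\mathcal S_k^*$. Then $\min(\theta_a,w_+)\ge\theta_{(k)}$ and $\max(\theta_b,w_-)\le\theta_{(k+1)}$. Hence $(\mu_a,\mu_b)\in\mathcal C(\Delta)$.

Independence of the trials and the inequality $1+y\le e^y$ give
$$\mathbb Ee^{-W_a}\le\exp\Big(-L\sum_t(\mu_aK)_t(1-e^{-\beta_t})\Big).$$
The analogous bound holds for $\mathbb Ee^{W_b}$. By the Markov and Cauchy–Schwarz inequalities,
$$\Pr[W_b\ge W_a]\le\mathbb Ee^{(W_b-W_a)/2}\le\big(\mathbb Ee^{W_b}\,\mathbb Ee^{-W_a}\big)^{1/2}\le e^{-L\Psi(\vec\beta;\mu_a,\mu_b)/2}.\tag{7}$$

Optimizing each coordinate separately shows that
$$\sup_{\vec\beta}\Psi(\vec\beta;\mu,\nu)=H^2(\mu K,\nu K).\tag{8}$$
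The function $\Psi$ is continuous, concave in $\vec\beta$, and affine in $(\mu,\nu)$. The set $\mathcal C(\Delta)$ is convex and compact. Sion's minimax theorem [14] therefore allows us to exchange the supremum and the minimum:
$$\sup_{\vec\beta}\min_{\mathcal C(\Delta)}\Psi=\min_{\mathcal C(\Delta)}\sup_{\vec\beta}\Psi=\frac1\Lambda.$$
Choose $\vec\beta$ with $\Psi\ge2/(3\Lambda)$ on all of $\mathcal C(\Delta)$. Summing (7) over the $k(n-k)$ pairs $(a,b)$ proves the theorem. ∎

*Proof of Theorem 2.* Let $(\mu,\nu)$ attain the minimum $\lambda=1/\Lambda(\Delta)$ in (1). The intervals $[\langle\nu,w\rangle,\langle\mu,w\rangle]$ and $[w_-,w_+]$ intersect in an interval of length at least $\Delta$. Replace $\mu$ and $\nu$ by the two points of the segment joining them whose scores are the endpoints of this intersection. The new pair is a convex combination of $(\mu,\nu)$, $(\mu,\mu)$ and $(\nu,\nu)$, so it still satisfies $H^2(\mu K,\nu K)\le\lambda$.

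Let $\bar w$ be the average entry of $w$, and put
$$y_\mu=\tfrac n{n-1}\big(\langle\mu,w\rangle-\bar w\big),\qquad y_\nu=\tfrac n{n-1}\big(\langle\nu,w\rangle-\bar w\big).$$
Since $w_+-\bar w=(n-k)g/n$ and $\bar w-w_-=kg/n$, both numbers lie in $[-g,g]$. Also $y_\mu-y_\nu\ge\Delta$.

We use two kinds of populations.

- In $Q_{a,\mu}$, the position of item $a$ has law $\mu$, and the other items are ordered uniformly at random. The other items have equal scores, and the score of $a$ exceeds theirs by $y_\mu$.
- In $U_{\mathcal S}$, where $|\mathcal S|=k$, the ranking is uniform subject to $\mathcal S$ filling the first $k$ positions. Items in $\mathcal S$ score $w_+$, and the others score $w_-$.

Take $a=k$ and $b=k+1$, and define
$$\pi_0=\tfrac14\big(Q_{a,\mu}+Q_{b,\nu}+U_{[k-1]\cup\{a\}}+U_{[k-1]\cup\{b\}}\big).$$
Define $\pi_1$ by exchanging $\mu$ and $\nu$. Under $\pi_0$, up to a common additive constant,
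$$4\theta_i=\begin{cases}2g,&i<k,\\ g+y_\mu,&i=a,\\ g+y_\nu,&i=b,\\ 0,&i>k+1.\end{cases}$$
Thus both populations belong to $\mathscr F_k(\Delta/4)$, and their top-$k$ sets differ.

If $a\notin\mathcal A$, the restriction of $Q_{a,\mu}$ to $\mathcal A$ is uniform. If $a\in\mathcal A$, the position of $a$ has law $\mu K$, and the order of the other items is uniform and independent of it. Joint convexity gives
$$H^2(\pi_0|_{\mathcal A},\pi_1|_{\mathcal A})\le\tfrac\lambda4\,|\mathcal A\cap\{a,b\}|.$$
A trial on $\mathcal A$ therefore has affinity at least $1-p\lambda|\mathcal A\cap\{a,b\}|/8$. We have $\lambda\le2$, and $1-y\ge4^{-y}$ on $[0,\frac12]$. Multiplying over all trials shows that the two laws of the data have affinity at least $4^{-L\lambda/4}$.

For an adaptive procedure, each observation has conditional affinity at least $1-\lambda/4$, whatever the history and the procedure's own randomness. Induction on the number of observations gives the same bound.

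Finally, the two error probabilities of any test sum to at least half the squared affinity. One of them is therefore at least $\frac142^{-L\lambda}$. ∎

## VI. Proof of Theorem 3

Let $u$ be the uniform distribution on $[n]$. Then $\operatorname{sep}(u,u)=0$, and $uK$ is uniform on $[m]$.

For the lower bound, let $D=D(2\Delta)$. There is a pair $(\mu,\nu)\in\mathcal C(2\Delta)$ with $\mu-\nu\perp\mathcal P_{D-1}$. By concavity, the pair $\mu'=(\mu+u)/2$, $\nu'=(\nu+u)/2$ belongs to $\mathcal C(\Delta)$. All entries of $\mu'K$ and $\nu'K$ are at least $1/(2m)$. Using Lemma 2 and $\|\mu-\nu\|^2\le2$, we obtain
$$H^2(\mu'K,\nu'K)\le\frac m2\|(\mu'-\nu')K\|^2\le\frac m4s_D^2=\frac n{4G_D}.$$

For the upper bound, let $D=D(\Delta/4)$. We may assume $D<m$. Take any $(\mu,\nu)\in\mathcal C(\Delta)$, and let $v$ be the orthogonal projection of $\mu-\nu$ onto $\mathcal P_D$. Its entries sum to zero.

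We claim that $\|v\|>\Delta/n$. Otherwise $\mu''=(\mu+u-v)/2$ and $\nu''=(\nu+u)/2$ are distributions, and $\mu''-\nu''\perp\mathcal P_D$. Also
$$|\langle v,w\rangle|=\big|\langle v,w-\tfrac12\mathbf 1\rangle\big|\le\tfrac{\sqrt n}2\|v\|\le\tfrac\Delta2.$$
Hence $\operatorname{sep}(\mu'',\nu'')\ge\Delta/2-\Delta/4$, which contradicts the definition of $D$.

The claim and Lemma 2 give
$$H^2(\mu K,\nu K)\ge\tfrac14\|(\mu-\nu)K\|^2\ge\tfrac14s_D^2\|v\|^2\ge\frac{\Delta^2}{4mnG_D}.$$
This holds for every pair in $\mathcal C(\Delta)$, which proves the upper bound. ∎

## VII. Proof Details of Theorem 4

*Proof of Proposition 1.* We first show that both rules satisfy
$$\sum_{i\ge d}\hat w_i^2\le4T_d\qquad(0\le d\le n).\tag{9}$$
For plurality, the left side equals $T_d$ by Lemma 2. For Dowdall, $\|w\|^2\le2$, so we may assume $T_d\le\frac12$ and $1\le d<n$.

On the $n+1$ points $\{0,\dots,n\}$, project the indicator of $0$ onto $\mathcal P_d$. Rescale the result to a polynomial $f$ with $f(0)=1$. By Lemma 2,
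$$\sum_{j=1}^nf(j)^2=\frac{T'}{1-T'},\qquad\text{where }T'=T_{d+1}^{n+1}=\frac n{n+1}\prod_{i=1}^d\frac{n-i}{n+i+1}\le T_d.$$
The function $(1-f(j))/j$ lies in $\mathcal P_{d-1}$ and differs from $w_j$ by $f(j)/j$. Its squared distance from $w$ is therefore at most $2T_d$. This proves (9).

Let $B=\|\vec\beta\|$. Since $G_{\min(d,D)}$ is non-decreasing in $d$, summation by parts and (9) give
$$B^2=\frac mn\sum_{d\le D}\hat w_d^2G_d\le\sum_d\hat w_d^2G_{\min(d,D)}\le4\sum_d\varphi_d(1)^2G_{\min(d,D)}=4V.$$
By Lemma 2, $K\vec\beta$ is the projection of $w$ onto $\mathcal P_D$. Hence $\|w-K\vec\beta\|^2\le4T_{D+1}\le\Delta^2/8$. For every $(\mu,\nu)\in\mathcal C(\Delta)$, it follows that
$$(\mu-\nu)K\vec\beta\ge\Delta-\sqrt2\cdot\frac{\Delta}{\sqrt8}=\frac\Delta2.$$
In particular, $B\ge\Delta/4$.

Put $\zeta=\Delta/(8B^2)$, so that $|\zeta\beta_t|\le\frac12$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
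$$\Psi(\zeta\vec\beta;\mu,\nu)\ge\frac{\zeta\Delta}2-2\zeta^2B^2=\frac{\Delta^2}{32B^2}\ge\frac{\Delta^2}{128V}.$$
The bound on $\Lambda$ follows from (8). The error bound follows from (7), because multiplying the scoring vector by $\zeta$ does not change the output. ∎

*Proof of Proposition 2.* The uniform distribution used in Section VI costs a factor $n$. To avoid this loss, we build a perturbation concentrated on the first positions, and we mix it with a distribution that is also concentrated there.

*Step 1: the perturbation.* Put $A=(1+n/q^2)^2$ and $E=D+2q$. We construct $\psi\in\mathbb R^n$ with
$$\psi\perp\mathcal P_{D-1},\qquad\sum_jj^2\psi_j^2\le1,\qquad\langle\psi,w\rangle\ge\sqrt{T_E}/A.\tag{10}$$

For $N\in\{n,n+1\}$, let $R=\sum_{d\ge E}\varphi_d^N(1)\varphi^N_d$. Then $R\perp\mathcal P_{E-1}$ and $R(1)=\|R\|^2=T_E^N$. Define the Fejér polynomial
$$f(j)=\Big(\frac{\sin q\omega}{q\sin\omega}\Big)^2,\qquad\text{where }\sin^2\omega=\frac{j-1}{N-1}.$$
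It has degree $q-1$ in $j$, and $f(1)=1$. On $[N]$ it satisfies $0\le f\le1$ and $(j-1)f(j)\le n/q^2$, so that $j^2f(j)^2\le A$. The pointwise product $\chi=Rf^2/\big(A\sqrt{T^N_E}\big)$ therefore satisfies
$$\chi\perp\mathcal P_D,\qquad\sum_jj^4\chi_j^2\le1,\qquad\chi_1=\sqrt{T_E^N}/A\ge\sqrt{T_E}/A.$$

For plurality, take $N=n$ and $\psi=\chi$. For Dowdall, take $N=n+1$ and $\psi_j=-j\chi_{j+1}$. In the second case, for any $P\in\mathcal P_{D-1}$,
$$\langle\psi,P\rangle=-\sum_{i=1}^{n+1}(i-1)P(i-1)\chi_i=0,$$
and $\langle\psi,w\rangle=-\sum_{i\ge2}\chi_i=\chi_1$. Thus (10) holds for both rules.

*Step 2: a weighted contraction.* We claim that
$$\sum_tt^2(\psi K)_t^2\le2s_D^2.\tag{11}$$
If $D\ge m$, then $\psi K=0$, so assume $D<m$. Let $K'$ and $s_d'$ be the kernel and singular values for the sizes $(n-1,m-1)$. For $j,t\ge2$,
$$(t-1)K(j,t)=\frac{m-1}{n-1}\,(j-1)K'(j-1,t-1).$$
The vector $(i\psi_{i+1})_{i\in[n-1]}$ is orthogonal to $\mathcal P_{D-2}$, where $\mathcal P_{-1}=\{0\}$. Moreover,
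$$\Big(\frac{m-1}{n-1}\,s'_{D-1}\Big)^2=\prod_{i=1}^D\frac{m-i}{n-i}\prod_{i=0}^{D-2}\frac{n+i}{m+i}\le s_D^2.$$
Applying Lemma 2 to $K'$ gives
$$\sum_t(t-1)^2(\psi K)_t^2\le s_D^2\sum_j(j-1)^2\psi_j^2.$$
Add the bound $\|\psi K\|^2\le s_D^2\|\psi\|^2$. Since $y^2/2\le1+(y-1)^2\le y^2$ for $y\ge1$, the claim follows from (10).

*Step 3: the pair of distributions.* Let $\xi$ be the distribution on $[n]$ proportional to $j^{-2}$, so that $\xi_j\ge1/(2j^2)$. For fixed $t$, the function $j\mapsto\frac mnK(j,t)$ is the law of the $t$-th smallest element of a random $m$-sized subset of $[n]$. Its mean is $t(n+1)/(m+1)\le tn/m$. Jensen's inequality gives
$$(\xi K)_t\ge\frac m{2nt^2}.$$

By (10) and the Cauchy–Schwarz inequality, $\sum_j|\psi_j|\le2$. The positive and negative parts $\psi^+,\psi^-$ thus have a common mass $c\le1$. Define the distributions
$$\mu'=\tfrac12\big(\psi^++(2-c)\xi\big),\qquad\nu'=\tfrac12\big(\psi^-+(2-c)\xi\big).$$
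Both $(\mu'K)_t$ and $(\nu'K)_t$ are at least $m/(4nt^2)$, and $\mu'-\nu'=\psi/2$. By (11),
$$H^2(\mu'K,\nu'K)\le\frac n{4m}\sum_tt^2(\psi K)_t^2\le\frac{n^2}{2m^2G_D}.$$
Finally, $g\langle\mu'-\nu',w\rangle\ge\sqrt{T_E}/(4kA)\ge\Delta$. Lemma 1 gives a pair in $\mathcal C(\Delta)$ with the same Hellinger bound. ∎

## VIII. Proof of Theorem 5

The assumptions imply $h\to\infty$. On $[N]$, let $c_j=j(N-j)$ and define
$$(\mathcal Lf)(j)=c_j\big(f(j)-f(j+1)\big)+c_{j-1}\big(f(j)-f(j-1)\big).$$
This operator is symmetric and preserves each $\mathcal P_d$. It multiplies the leading coefficient of a polynomial of degree $d$ by $d(d+1)$. Hence
$$\mathcal L\varphi_d^N=d(d+1)\varphi^N_d.\tag{12}$$
Fix $\delta\in(0,\frac12)$.

*Upper bound on $D(\Delta)$.* Take $N=n$, $h'=\lfloor(1+\delta)h\rfloor$ and $c^*=(1+\delta)h(n-h)$. Then $c_j\le c^*$ for $j\le h'$. If $d\ge(1+\delta)x$, then $d(d+1)\ge4(1+\delta)c^*$.

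For such a $d$, put $v_j=(-1)^{j-1}\varphi_d(j)$ and $v_0=0$. Whenever $1\le j<h'$ and $0\le v_{j-1}\le v_j$, equation (12) gives
$$c_jv_{j+1}=\big(d(d+1)-c_j-c_{j-1}\big)v_j-c_{j-1}v_{j-1}\ge(1+4\delta)c^*v_j.$$
By induction, $v_{j+1}\ge(1+4\delta)v_j>0$ for $1\le j<h'$. The coefficient $\hat w_d$ is an alternating sum of the increasing numbers $v_1,\dots,v_h$. Therefore
$$|\hat w_d|\le v_h\le(1+4\delta)^{-(h'-h)}|\varphi_d(h')|.$$
Since $\sum_d\varphi_d(h')^2=1$ and $\log(1/\Delta)=o(h)$, eventually $\sum_{d\ge(1+\delta)x}\hat w_d^2<\Delta^2/2$. Any pair with $\mu-\nu\perp\mathcal P_{\lfloor(1+\delta)x\rfloor}$ then has $\langle\mu-\nu,w\rangle<\Delta$. Thus $D(\Delta)\le(1+\delta)x$.

*Lower bound on $D(\Delta)$.* Now take $N=n-1$. For each fixed integer $i$, we have $c_{h+i}/(h(n-h))\to1$. Near position $h$, the matrix $\mathcal L/(h(n-h))$ therefore converges entrywise to the tridiagonal matrix with rows $(-1,2,-1)$. For each fixed $i\ge0$, this gives
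$$\sum_d\varphi^N_d(h)^2\Big(\frac{d(d+1)}{x^2}\Big)^i=\frac{\mathcal L^i(h,h)}{x^{2i}}\ \longrightarrow\ 4^{-i}\binom{2i}i.$$
The limits are the moments of the arcsine law on $[0,1]$. By the method of moments, the probability measure with masses $\varphi^N_d(h)^2$ at the points $d(d+1)/x^2$ converges weakly to that law.

Define
$$R_1=\sum_{d>(1-\delta)x}\varphi_d^N(h)\varphi^N_d,\qquad R_2=\sum_{d\le\delta x}\varphi_d^N(h)\varphi_d^N,$$
and let $\alpha_i=R_i(h)=\|R_i\|^2$. The arcsine law gives positive mass to every subinterval of $[0,1]$. Hence $\alpha_1$ and $\alpha_2$ are eventually bounded below by a positive constant.

The pointwise product $\chi=R_1R_2$ is orthogonal to all polynomials of degree at most $(1-2\delta)x$. It satisfies $\chi_h=\alpha_1\alpha_2$ and $\sum_j|\chi_j|\le\sqrt{\alpha_1\alpha_2}$. Set $\chi_0=\chi_n=0$, and let $\psi_j=\chi_j-\chi_{j-1}$ for $j\in[n]$. By summation by parts, $\psi$ is orthogonal to the same polynomials. Also
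$$\langle\psi,w\rangle=\chi_h=\alpha_1\alpha_2,\qquad\sum_j|\psi_j|\le2\sqrt{\alpha_1\alpha_2}.$$
Normalize the positive and negative parts of $\psi$ to distributions $\mu',\nu'$. Then $\langle\mu'-\nu',w\rangle\ge\sqrt{\alpha_1\alpha_2}$. Here $g=(n-h)/(n-k)\ge\frac12$ and $\Delta\to0$. So Lemma 1 eventually gives a pair in $\mathcal C(\Delta)$ whose difference is proportional to $\psi$. Thus $D(\Delta)\ge(1-2\delta)x$.

Since $\delta$ is arbitrary, $D(\Delta)\sim x$, and part 1 follows. The same conclusion holds for $D(2\Delta)$ and $D(\Delta/4)$. In part 2, relation (2) shows that $\log G_d=(1+o(1))\log G_{\lfloor x\rfloor}$ whenever $d\sim x$. Theorem 3 and (3) complete the proof. ∎

## IX. Conclusion

We have studied top-$k$ selection from $m$-wise rankings when the target is a prescribed positional rule on the complete rankings. Borda counting is optimal for every such rule, provided that its scoring vector is designed for the target and is allowed to oscillate. The optimal cost follows one product formula, and for plurality, Dowdall and approval we determined its thresholds and exponents.

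The general bounds leave a constant factor in the separation, and a logarithmic factor when the error probability is constant. It also remains open which rules allow adaptive procedures to gain the factor $n/m$ that Theorem 2 permits.

## Appendix

*Proof of Lemma 1.* Since $w_n\le w_-$ and $w_-+\kappa(w_1-w_n)=w_+\le w_1$, we have
$$(1-\kappa)w_n\le w_--\kappa w_n\le(1-\kappa)w_1.$$
So there is a distribution $z$ with $(1-\kappa)\langle z,w\rangle=w_--\kappa w_n$. Put $\mu=(1-\kappa)z+\kappa\mu'$ and $\nu=(1-\kappa)z+\kappa\nu'$. Both have scores in $[w_-,w_+]$, which gives the formula for $\operatorname{sep}$. The Hellinger bound follows from joint convexity.

For the last assertion, let $\eta=\Delta/g$. Let $\mu'$ put masses $(1+\eta)/2$ and $(1-\eta)/2$ on positions $1$ and $n$, and let $\nu'$ reverse these masses. The resulting pair has $\operatorname{sep}(\mu,\nu)=\Delta$. Moreover,
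$$H^2(\mu'K,\nu'K)\le H^2(\mu',\nu')=2-2\sqrt{1-\eta^2}\le2\eta^2.\qquad∎$$

*Proof of Lemma 2.* For $d<m$, the factorial moments of the hypergeometric law and Vandermonde's identity give
$$\sum_tK(j,t)\binom{t-1}d=\frac{\binom{m-1}d}{\binom{n-1}d}\binom{j-1}d,$$
$$\sum_j\binom{j-1+d}dK(j,t)=\frac{\binom{n+d}{m+d}}{\binom{n-1}{m-1}}\binom{t-1+d}d.$$
Thus $K$ and its transpose both preserve polynomial degrees below $m$. The first identity implies $\langle\varphi_d,K\varphi_i^m\rangle=0$ for $d>i$, and the second implies the same for $d<i$. Hence $K$ is diagonal in the two bases.

Comparing leading coefficients in $K^{\mathsf T}K\varphi_d^m$ shows that the square of the $d$-th diagonal entry is the product of the two constants above. This product is
$$\frac nm\prod_{i=1}^d\frac{(m-i)(n+i)}{(n-i)(m+i)}=s_d^2.$$
The entry is positive, because $K(1,1)=1$ gives $(K\varphi_d^m)(1)=\varphi_d^m(1)>0$. The norm bound follows since $s_d$ is non-increasing.

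To evaluate $\varphi_d(1)$, use the relation $s_d\varphi_d(1)=\varphi_d^m(1)$ with $m=d+1$. In this case $\varphi_d^m$ is the normalized $d$-th difference:
$$\varphi^{d+1}_d(t)=(-1)^{t-1}\binom d{t-1}\binom{2d}d^{-1/2}.$$
Also $\gamma_d^{d+1}=\frac{d+1}{2d+1}\binom{2d}d^{-1}$. Substitution gives $\varphi_d(1)^2=(2d+1)\gamma_d/n$. This equals $T_d-T_{d+1}$, and $T_n=0$, so the last formula follows by telescoping. ∎
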